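# Finding a Rank-One Tensor Update with Approximation Exponent (N−2)/4 in Subexponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Every step of the conditional gradient method for tensor completion needs a rank-one tensor that approximately attains a spectral norm. For order $N$ and side $n$, known methods attain a fraction of about $n^{-(1-\delta)(N-2)/2}$ of this norm in time $\exp(O(n^\delta))$. For all fixed $N\ge3$ and $\delta\in(0,1)$, we give a deterministic subroutine with this running time that attains the fraction $n^{-(N-2)/4-o(1)}$ on every real tensor. This is a polynomial improvement for every $\delta<1/2$. The subroutine returns the rank-one tensor itself, so it yields an updating algorithm that converges without a descent assumption, once the nuclear norm ball is enlarged by the inverse of the ratio. The guarantee is asymptotic in $n$, and the running time is not polynomial.**

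***Index Terms*—Conditional gradient method, rank-one approximation, sum of squares, tensor completion, tensor spectral norm.**

## I. Introduction

Tensor completion asks for a low-rank tensor that agrees with a set of observed entries, and the tensor nuclear norm gives a convex model for it [2]. Yang, Feng, and Suykens [1] treat this model by the conditional gradient (CG) method. Each iteration must then find a rank-one tensor attaining the spectral norm of the gradient, which is NP-hard [3]. For order four, their subroutine has ratio $(\min\{n_1,n_2\}\min\{n_3,n_4\})^{-1/2}$ [1, Proposition 1]. Their convergence theorem [1, Theorem 1] assumes that every update is a descent direction.

For order $N$ and side $n$, the ratio $n^{-(N-2)/2}$ is due to [4], and it was raised to $\Omega((\log n/n)^{(N-2)/2})$ in [5], [6]. The sum-of-squares hierarchy gives $\Omega((q/n)^{(N-2)/2})$ in time $n^{O(q)}$ [7], [8], and [9] has a faster version for $N=3$. These methods need time about $\exp(\sqrt n)$ to reach the ratio $n^{-(N-2)/4}$. That exponent is known for nonnegative tensors [7] and for certifying the norm of random tensors [10], and conditional lower bounds point to it as well [11]. A polynomial gain for the related $2\to q$ norm was obtained in [12].

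In this paper we *find* a rank-one tensor with ratio $n^{-(N-2)/4-o(1)}$ for an arbitrary tensor of fixed order, in time $\exp(O(n^\delta))$ for any fixed $\delta>0$. For $N=4$ this is, up to a factor $n^{-o(1)}$, at least the square root of the ratio in [1]. Finding the vectors is essential, because the CG step cannot use an estimate of the norm alone. The price is a superpolynomial running time.

An important tool is the recent weak multiplicativity of the spectral norm [13]. It proves that a good rank-one tensor exists, but does not locate one. We add two ingredients. The first locates such a tensor when the input is a moment tensor close to rank one. The second shows that suitable moments of any pseudo-random vector are close to rank one. The first builds on the reweighting method of [14], [15]. The second picks an extremal part of a spectrum, in the spirit of [16].

Section II collects the preliminaries. Section III gives the algorithms and states the results. Section IV proves the main theorem, and Section V concludes.

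## II. Preliminaries on Tensors

Let $\mathbb T=\mathbb R^{n_1\times\cdots\times n_N}$ and $n=\max_i n_i$. We write $\mathcal A(\mathbf x_1,\dots,\mathbf x_N)=\langle\mathcal A,\mathbf x_1\otimes\cdots\otimes\mathbf x_N\rangle$, and $\mathcal A(\mathbf x)$ when all arguments equal $\mathbf x$. The spectral norm $\|\mathcal A\|_2$ is the maximum of this form over unit vectors. The nuclear norm $\|\cdot\|_*$ is its dual.

**Pseudo-expectations.** A pseudo-expectation of degree $2q$ is a linear functional $\tilde E$ on polynomials of degree at most $2q$ that satisfies $\tilde E1=1$ and is nonnegative on squares. Products of such functionals on disjoint sets of variables are again nonnegative on squares, since their moment matrices are Kronecker products. We call the variables of the factors *independent copies* and mark them by primes or superscripts.

For a power of two $p\ge2$, put $|f|_p=(\tilde Ef^p)^{1/p}$. Whenever the degrees permit, repeated use of Cauchy–Schwarz gives

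$$|\tilde E f_1\cdots f_p|\le |f_1|_p\cdots|f_p|_p,\qquad |fg|_p\le|f|_{2p}|g|_{2p}.\tag{1}$$

Hence $|\cdot|_p$ obeys the triangle inequality and is nondecreasing in $p$.

We count real arithmetic operations and treat eigenvalue problems as exactly solvable. Our semidefinite programs are bounded and strictly feasible. They are solved by the ellipsoid method, to a stated additive accuracy.

**Moment tensors.** A *moment tensor* is a tensor $\mathcal U=\tilde E\,\mathbf y^{\otimes r}$, where $\mathbf y$ is a vector of $m$ polynomials and $r\ge2$ is a power of two. Define

$$|\mathbf b|_{\mathcal U}=\mathcal U(\mathbf b)^{1/r}=|\langle\mathbf b,\mathbf y\rangle|_r,\qquad \omega(\mathcal U)=\max_{\|\mathbf b\|=1}|\mathbf b|_{\mathcal U}.$$

By (1), $\omega(\mathcal U)^r=\|\mathcal U\|_2$. The Kronecker power $\mathcal U^{\boxtimes s}=\tilde E(\mathbf y^1\otimes\cdots\otimes\mathbf y^s)^{\otimes r}$ is again a moment tensor of order $r$.

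*Lemma 1 ([13]):* If $\|\mathcal U\|_F=1$, then $\omega(\mathcal U^{\boxtimes s})\le(\sqrt2\,\omega(\mathcal U))^{s/2}$ for all $s\ge1$.

Indeed, [13, Lemma 3.3] shows that the complex spectral norm of a unit tensor satisfies $\|\mathcal U^{\boxtimes s}\|_{2,\mathbb C}\le\|\mathcal U\|_{2,\mathbb C}^{s/2}$. Splitting vectors into real and imaginary parts gives $\|\mathcal U\|_{2,\mathbb C}\le2^{r/2}\|\mathcal U\|_2$. For completeness, the Appendix contains a direct proof of Lemma 1.

## III. A Rank-One Tensor Updating Algorithm

The completion model of [1] is

$$\min_{\mathcal X\in\mathbb T}\ f(\mathcal X):=\tfrac12\|\mathcal X_\Omega-\mathcal B_\Omega\|_F^2\quad\text{s.t. }\|\mathcal X\|_*\le\beta,\tag{2}$$

where $\mathcal B_\Omega$ holds the observed entries. With $\mathcal A$ the current gradient, the CG step is the subproblem

$$\max\ \mathcal A(\mathbf x_1,\dots,\mathbf x_N)\quad\text{s.t. }\|\mathbf x_1\|=\dots=\|\mathbf x_N\|=1.\tag{3}$$

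### A. Solving the Subproblem (3)

We begin with moment tensors that are close to rank one. Let $\Gamma\subset\{\pm1\}^m$ be a 4-wise independent family of size polynomial in $m$ [17].

---

**Subroutine 1** $\mathbf v=\mathbf{NearRankOne}(\mathcal U,\theta)$

1) Scale $\mathcal U$ so that $\|\mathcal U\|_F=1$. (If $\mathcal U=0$, return any unit vector.) Put $J=\lceil6r/\theta^4\rceil$ and $q=r(J+1)$. In a new variable $\mathbf b\in\mathbb R^m$, define $u=\mathcal U(\mathbf b)$ and $\mathbf h=\mathcal U(\mathbf b,\dots,\mathbf b,\cdot)$.
2) Maximize $\hat E\,\mathcal U(\mathbf h)$, to accuracy $\theta^{2r}/2$, over pseudo-expectations $\hat E$ of degree $2q$ in $\mathbf b$. Require $\hat E\|\mathbf b\|^{2i}\le\theta^{-2i}$ for $i\le q$. Require also that $\hat E$ be nonnegative on squares multiplied by $1-\|\mathbf h\|^2$, by $1-u^2$, or by both.
3) For $\mathbf g\in\Gamma$, put $w_{\mathbf g}=\frac12[(1+\langle\mathbf g,\mathbf h\rangle)^2+1-\|\mathbf h\|^2]$. For each product $w=w_{\mathbf g_1}\cdots w_{\mathbf g_j}$ with $0\le j<J$, form $\Sigma_w=\hat E[w\,\mathbf h\mathbf h^\top]$.
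4) Among the $w$ with $\hat Ew>0$, choose one that maximizes $\lambda_{\max}(\Sigma_w)/\hat Ew$. Return a leading unit eigenvector $\mathbf v$ of $\Sigma_w$.

---

*Proposition 1:* Let $\mathcal U$ be a moment tensor with $\|\mathcal U\|_F=1$ and $\omega:=\omega(\mathcal U)\ge\theta>0$. Then Subroutine 1 returns a unit vector with $|\mathbf v|_{\mathcal U}\ge\omega^2/4$.

*Proof:* Let $\mathbf b_*$ be a unit vector attaining $\omega$. At $\mathbf b=\mathbf b_*/\omega$ we have $u=1$, and the Lagrange condition gives $\mathbf h=\omega\mathbf b_*$. Evaluation at this point is feasible in Step 2) and has value $\omega^{2r}$. Thus $\hat E\,\mathcal U(\mathbf h)\ge\omega^{2r}/2$. With $c=\langle\mathbf h,\mathbf h'\rangle$, it follows that

$$\hat Ec^r=\|\hat E\mathbf h^{\otimes r}\|_F^2\ge\omega^{4r}/4\ge(\omega^4/2)^r.\tag{4}$$

Every $w$ has the form $s_0+s_1(1-\|\mathbf h\|^2)$, where $s_0,s_1$ are sums of squares. Therefore $\hat E[w\,\cdot\,]$ is nonnegative on squares of degree at most $2r$, and

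$$\Sigma_w\succeq0,\qquad \operatorname{tr}\Sigma_w\le\hat Ew,\qquad \hat E[wu^2]\le\hat Ew.$$

Let $\gamma$ be the maximum in Step 4). Then $\lambda_{\max}(\Sigma_w)\le\gamma\hat Ew$ for every $w$, including those with $\hat Ew=0$.

We have $w_{\mathbf g}=1+\langle\mathbf g,\mathbf h\rangle+\sum_{i<k}g_ig_kh_ih_k$. So the average of $w_{\mathbf g}w'_{\mathbf g}$ over $\Gamma$ is $1+c+d$, where $d=\sum_{i<k}h_ih_kh'_ih'_k$. Let $S_j$ be the average of $(\hat Ew)^2$ over products of length $j$, so that $S_j=\hat E(1+c+d)^j$. Cauchy–Schwarz and the bounds above give

$$\hat E[ww'c]=\|\hat E[w\mathbf h]\|^2\le\gamma(\hat Ew)^2,\qquad \hat E[ww'd]\le\tfrac12\|\Sigma_w\|_F^2\le\tfrac12\gamma(\hat Ew)^2 .$$

Hence $S_j\le(1+3\gamma/2)^j$ for $j\le J$.

Every monomial in $c$ and $d$ is a sum of terms $\phi(\mathbf b)\phi(\mathbf b')$, so its pseudo-expectation is nonnegative. Take $j=\lceil6r/\omega^4\rceil\le J$. By (4),

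$$S_j\ge\binom jr\hat Ec^r\ge\Big(\frac{j\omega^4}{2r}\Big)^r\ge3^r .$$

Comparing the two bounds gives $\gamma\ge2r/(3j)\ge\omega^4/16$.

Finally, let $E_w=\hat E[w\,\cdot\,]/\hat Ew$ for the chosen $w$. Apply (1) to the product of $E_w$ with two copies of $\tilde E$:

$$\gamma=E_w\langle\mathbf v,\mathbf h\rangle^2=E_w\tilde E\big[(\langle\mathbf b,\mathbf y\rangle\langle\mathbf b,\mathbf y'\rangle)^{r-1}\langle\mathbf v,\mathbf y\rangle\langle\mathbf v,\mathbf y'\rangle\big]\le(E_wu^2)^{\frac{r-1}r}|\mathbf v|_{\mathcal U}^2\le|\mathbf v|_{\mathcal U}^2 .\quad\blacksquare$$

For $m\ge2$, Subroutine 1 costs $m^{O(r^2/\theta^4)}$ operations. For a general tensor we apply it to the moments of $\mathbf z\mathbf z^\top$, where $\mathbf z$ is a partial gradient. This produces one matrix for each of the first $N-2$ modes, and the columns of these matrices are the candidate vectors.

---

**Subroutine 2** $(\mathbf v_1,\dots,\mathbf v_N)=\mathbf{FindRankOne}(\mathcal A,\delta)$

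1) Scale $\mathcal A\ne0$ so that $\|\mathcal A\|_F=1$, and put $\bar r=2+\lceil\log_2n\rceil$. Maximize $\tilde E\mathcal A(\mathbf x_1,\dots,\mathbf x_N)$, to accuracy $n^{-N/2}/2$, over pseudo-expectations of degree $2^NN\bar r$ with $\tilde E\|\mathbf x_i\|^{2p}\le1$ for all $i$ and all $p$ within this degree.
2) For each tuple $(r_1,\dots,r_{N-2})$ of powers of two in $[2,\bar r]$, carry out Steps 3) and 4).
3) For $j=1,\dots,N-2$, form the vector of polynomials
$$\mathbf z_j=\mathcal A(B_1\mathbf z_1,\dots,B_{j-1}\mathbf z_{j-1},\,\cdot\,,\mathbf x_{j+1},\dots,\mathbf x_N).$$
Fold $\mathbf{NearRankOne}\big(\tilde E\operatorname{vec}(\mathbf z_j\mathbf z_j^\top)^{\otimes r_j},\,n^{-\delta/5}\big)$ into an $n_j\times n_j$ matrix $B_j$.
4) For each choice of normalized nonzero columns $\mathbf v_j$ of $B_j$, $j\le N-2$, let $(\mathbf v_{N-1},\mathbf v_N)$ be a leading singular pair of $\mathcal A(\mathbf v_1,\dots,\mathbf v_{N-2},\cdot,\cdot)$.
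5) Return the best tuple found.

---

Since $\deg\mathbf z_j\le2^{j-1}N$, all moments in Step 3) are defined. Step 1) costs $n^{O(\log n)}$. There are polylogarithmically many calls to Subroutine 1, each of cost $n^{O(n^{4\delta/5}\log^2n)}$. The total is $\exp(O(n^\delta))$.

*Theorem 1:* Fix $N\ge3$ and $\delta\in(0,1)$. For every $\varepsilon>0$ there is an $n_0$ such that, whenever $n\ge n_0$, the output of Subroutine 2 on any nonzero $\mathcal A\in\mathbb T$ satisfies

$$\mathcal A(\mathbf v_1,\dots,\mathbf v_N)\ \ge\ \rho\,\|\mathcal A\|_2,\qquad \rho:=n^{-\varepsilon}(n_1\cdots n_{N-2})^{-1/4}.$$

The modes may be ordered so that the two largest come last. The proof is in Section IV. It uses a limiting argument and gives no explicit value of $n_0$.

*Remark 1:* The exponent is conjecturally optimal for this range of running times. Let $\mathcal G$ have independent standard Gaussian entries, and let $\mathbf v$ be uniform in $\{\pm n^{-1/2}\}^n$. Fix a small $c>0$. On the evidence of low-degree lower bounds, it is conjectured that distinguishing $n^{N/4-c}\mathbf v^{\otimes N}+\mathcal G$ from $\mathcal G$ takes time $\exp(n^{c'})$ for some $c'>0$ [18]. Since $\|\mathcal G\|_2=O(\sqrt n)$ with high probability, the ratio $n^{-(N-2)/4+2c}$ would distinguish them. Under the conjecture, that ratio is therefore impossible when $\delta<c'$.

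### B. The Updating Step

We now insert Subroutine 2 into the CG method.

---

**Algorithm 1** Rank-one updating

**Input:** $\beta$, $\delta$, the ratio $\rho$, and $\mathcal X^{(0)}=0$.

**While** $\nabla f(\mathcal X^{(k)})\ne0$ **do**
1) Compute $(\mathbf v_1,\dots,\mathbf v_N)=\mathbf{FindRankOne}(\nabla f(\mathcal X^{(k)}),\delta)$.
2) Put $\mathcal S^{(k)}=-(\beta/\rho)\,\mathbf v_1\otimes\cdots\otimes\mathbf v_N$ and $\mathcal D^{(k)}=\mathcal S^{(k)}-\mathcal X^{(k)}$.
3) Set $\mathcal X^{(k+1)}=\mathcal X^{(k)}+\alpha\mathcal D^{(k)}$, where $\alpha\in[0,1]$ minimizes $f$.

**End While**

---

Compensating for an inexact subroutine by a larger radius is a known device [19], and the proof below is the standard one [20]. What Theorem 1 changes is the size of the enlargement.

*Theorem 2:* Let $n\ge n_0$ and $\rho$ be as in Theorem 1, and let $f^*$ be the optimal value of (2). Then $\mathcal D^{(k)}$ is a descent direction whenever $f(\mathcal X^{(k)})>f^*$. For $k\ge1$, the iterate $\mathcal X^{(k)}$ has CP-rank at most $k$ and satisfies

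$$\|\mathcal X^{(k)}\|_*\le\frac\beta\rho,\qquad f(\mathcal X^{(k)})-f^*\le\frac{8\beta^2}{\rho^2(k+2)}.$$

*Proof:* The rank and norm bounds are immediate. Let $\mathcal X^*$ solve (2), and put $\mathcal A=\nabla f(\mathcal X^{(k)})$ and $\Delta_k=f(\mathcal X^{(k)})-f^*$. Theorem 1 gives $\langle\mathcal A,\mathcal S^{(k)}\rangle\le-\beta\|\mathcal A\|_2\le\langle\mathcal A,\mathcal X^*\rangle$. By convexity, $\langle\mathcal A,\mathcal D^{(k)}\rangle\le-\Delta_k$. Since $\|\mathcal D^{(k)}\|_F\le2\beta/\rho$, we obtain

$$\Delta_{k+1}\le(1-\alpha)\Delta_k+2\alpha^2\beta^2/\rho^2\quad\text{for all }\alpha\in[0,1].$$

Induction with $\alpha=2/(k+2)$ finishes the proof. ∎

## IV. Proof of Theorem 1

Suppose that the theorem fails for some $\varepsilon$. Then there is a counterexample $\mathcal A$, with $\|\mathcal A\|_F=1$, for each $n$ in an infinite set. Fix a nonprincipal ultrafilter on this set. From now on every object is a sequence indexed by $n$, and *fixed* means independent of $n$. Limits are taken along the ultrafilter, and inequalities are understood to hold on a set belonging to it.

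### A. Exponents

For a sequence $c\ge0$, put $\ell(c)=\lim\log_nc$. We consider polynomials of fixed degree, in a fixed number of independent copies of $(\mathbf x_1,\dots,\mathbf x_N)$, with coefficients bounded by a fixed power of $n$. For such a polynomial $f$, and for a vector $\mathbf z$ of such polynomials in one copy, define

$$\nu(f)=\sup_p\ell(|f|_p),\qquad a(\mathbf z)=\tfrac12\nu(\langle\mathbf z,\mathbf z'\rangle).$$

Here $p$ ranges over fixed powers of two. This makes sense because the degree of $\tilde E$ tends to infinity. The constraints of Step 1) give $\nu(\|\mathbf x_i\|^2)\le0$, and therefore $\nu(f)<\infty$. By (1),

$$\ell(|\tilde Ef|)\le\nu(f),\quad \nu(fg)\le\nu(f)+\nu(g),\quad \nu(f+g)\le\max\{\nu(f),\nu(g)\}.\tag{5}$$

For vectors $\mathbf a,\mathbf b$ of polynomials, $(\|\mathbf a\|^2\|\mathbf b\|^2)^p-\langle\mathbf a,\mathbf b\rangle^{2p}$ is a sum of squares. Hence

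$$2\nu(\langle\mathbf a,\mathbf b\rangle)\le\nu(\|\mathbf a\|^2)+\nu(\|\mathbf b\|^2).\tag{6}$$

If $\mathcal F$ has fixed order $k$, then

$$\tilde E\mathcal F(\mathbf z)^p=\langle\mathcal F^{\otimes p},\tilde E\mathbf z^{\otimes kp}\rangle\le\|\mathcal F\|_F^p\,(\tilde E\langle\mathbf z,\mathbf z'\rangle^{kp})^{1/2}.$$

This gives

$$\nu(\mathcal F(\mathbf z))\le\ell(\|\mathcal F\|_F)+k\,a(\mathbf z).\tag{7}$$

In particular, $\nu(\mathbf z^\top B\mathbf z)\le2a(\mathbf z)$ whenever $\|B\|_F=1$. The heart of the proof is that Subroutine 1 finds a matrix $B$ for which this is almost an equality.

### B. Decoupling

We first attain near-equality with a product of independent copies in place of $\mathbf z$.

*Lemma 2:* Let $\mathbf z$ have dimension at most $n$, let $a(\mathbf z)=0$, and let $0<\eta\le1/2$. There are a fixed $s\ge1$ and a matrix $W$ with $\|W\|_F\le1$ such that $\mathbf Z=\mathbf z^1\otimes\cdots\otimes\mathbf z^s$ satisfies

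$$\nu(\mathbf Z^\top W\mathbf Z)\ge-2\eta s.$$

*Proof: Step 1: a threshold in the spectrum.* Let $M_r=\tilde E\,\mathbf z^{\otimes r}(\mathbf z^{\otimes r})^\top\succeq0$. Since $\|M_r\|_F^2=\tilde E\langle\mathbf z,\mathbf z'\rangle^{2r}$, we have $\sup_r\ell(\|M_r\|_F)/r=0$.

Let $M_r^\mu$ be the part of the spectral decomposition of $M_r$ with eigenvalues at most $n^{-\mu r/2}$, and put

$$\tau(\mu)=\sup_r\ \ell(\|M_r^\mu\|_F)/r .$$

The function $\tau$ is nonincreasing and vanishes for $\mu<0$. It is negative for $\mu>1$, because $M_r$ has at most $n^r$ eigenvalues. Define

$$\mu_0=\sup\{\mu:\tau(\mu)=0\}\in[0,1],\qquad \mu_1=\mu_0+2\eta,\qquad \xi=\min\{\eta/2,\,-\tau(\mu_0+\eta)\}>0.$$

We claim that for every fixed $s$ and every $R\succeq0$,

$$\|R\|_F\le2,\quad\|R\|_2\le2n^{-\mu_1s/2}\quad\Longrightarrow\quad\nu\big((\mathbf z^{\otimes s})^\top R\,\mathbf z^{\otimes s}\big)\le-\xi s.\tag{8}$$

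The $p$-th moment of this polynomial is $\langle M_{sp},R^{\otimes p}\rangle$. The part $M_{sp}^{\mu_0+\eta}$ contributes a term of exponent at most $-\xi sp$, by Cauchy–Schwarz. The rest of $M_{sp}$ has trace at most $\|M_{sp}\|_F^2\,n^{(\mu_0+\eta)sp/2}$. Multiplying by $\|R\|_2^p$ gives exponent at most $-\eta sp/2$. This proves (8).

Choose $g>0$ with $4g+4g/\xi\le\eta/2$. Since $\tau(\mu_0-\eta)=0$, there is a fixed $r$ with $\|M_r^{\mu_0-\eta}\|_F\ge n^{-gr}$. Let $G=M_r^{\mu_0-\eta}/\|M_r^{\mu_0-\eta}\|_F$, viewed also as a tensor with $r$ left modes and $r$ right modes. Then $\tilde EG(\mathbf z)=\|M_r^{\mu_0-\eta}\|_F$, and so

$$\nu(G(\mathbf z))\ge-gr,\qquad G^2\preceq n^{(2g-(\mu_0-\eta)/2)r}M_r.\tag{9}$$

*Step 2: compressing the left modes.* In $G^{\otimes s}$, group the $l$-th left modes of the $s$ copies into *block* $l$, for $l=1,\dots,r$. We process the blocks in order, while maintaining an integer $s$ and a tensor

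$$\mathcal F=(C_1\otimes\cdots\otimes C_r)\,G^{\otimes s}.$$

The linear map $C_l$ acts on block $l$ and is of one of three types:

- the identity, if the block is unprocessed;
- an orthogonal projector of rank at most $n^{\mu_1s}$, if the block is *open*;
- a linear functional of norm at most $n^s$, if the block is *closed*.

With $k$ the number of closed blocks, we also maintain

$$\|\mathcal F\|_F\le1,\qquad \nu(\mathcal F(\mathbf z))\ge s(-gr+k\xi/2).\tag{10}$$

Initially $s=1$ and $\mathcal F=G$, and (10) holds by (9).

To process block $i$, unfold $\mathcal F$ into a matrix $F$ whose rows are indexed by that block. Let $P$ project onto the left singular vectors of $F$ with singular values above $n^{-\mu_1s/2}$. Its rank is at most $n^{\mu_1s}$. If $\nu((PF)(\mathbf z))\ge\nu(\mathcal F(\mathbf z))$, set $C_i=P$. The block is now open and (10) is preserved.

Otherwise, (5) shows that $H=(I-P)F$ satisfies $\nu(H(\mathbf z))\ge\nu(\mathcal F(\mathbf z))$. Put

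$$R=(HH^\top)^{1/2}+n^{-s}I,\qquad F^+=H^\top R^{-1}H.$$

Since $\mu_1\le2$, the matrix $R$ meets the hypotheses of (8). A singular value $\sigma$ of $H$ gives the eigenvalue $\sigma^2/(\sigma+n^{-s})\le\sigma$ of $F^+$, so $\|F^+\|_F\le1$.

Write $H(\mathbf z)=\mathbf a^\top H\mathbf b=\langle R^{1/2}\mathbf a,R^{-1/2}H\mathbf b\rangle$, where $\mathbf a=\mathbf z^{\otimes s}$ and $\mathbf b$ is the tensor power of $\mathbf z$ on the other modes. By (6) and (8),

$$\nu(F^+(\mathbf z))\ge2\nu(H(\mathbf z))+\xi s\ge2s\big(-gr+(k+1)\xi/2\big).$$

The tensor $F^+$ arises from $\mathcal F\otimes\mathcal F$ by contracting the two copies of block $i$ with $(I-P)R^{-1}(I-P)$. This matrix has Frobenius norm at most $n^{3s/2}\le n^{2s}$. We therefore replace $\mathcal F$ by $F^+$, $s$ by $2s$, and each $C_l$ with $l\ne i$ by $C_l\otimes C_l$, and we declare block $i$ closed. All the invariants hold again.

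*Step 3: extracting $W$.* After all blocks are processed, $s\le2^r$ is fixed. By (7) and (10),

$$k\le2gr/\xi,\qquad \ell(\|\mathcal F\|_F)\ge-grs.$$

Let $W_l=C_l^\top C_l$. Regrouping modes by blocks turns $M_r^{\otimes s}$ into $\tilde E(\mathbf Z\mathbf Z^\top)^{\otimes r}$. Hence (9) gives

$$\|\mathcal F\|_F^2=\big\langle(G^2)^{\otimes s},W_1\otimes\cdots\otimes W_r\big\rangle\le n^{(2g-(\mu_0-\eta)/2)rs}\ \tilde E\prod_{l=1}^r\mathbf Z^\top W_l\mathbf Z .$$

By (5), it follows that

$$\sum_l\nu(\mathbf Z^\top W_l\mathbf Z)\ge\big((\mu_0-\eta)/2-4g\big)rs.$$

Divide $W_l$ by $n^{\mu_1s/2}$ if block $l$ is open, and by $n^{2s}$ if it is closed. Each resulting matrix has Frobenius norm at most one. The sum above drops by at most $(\mu_1/2+4g/\xi)rs$, so it is now at least

$$-(3\eta/2+4g+4g/\xi)\,rs\ge-2\eta rs.$$

One of the $r$ matrices is the required $W$. ∎

### C. From Independent Copies to One Matrix

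*Lemma 3:* Let $\mathbf z$ have dimension at most $n$, let $a(\mathbf z)$ be finite, and let $0<\eta<\delta/30$. Put $\mathbf y=\operatorname{vec}(\mathbf z\mathbf z^\top)$. There is a fixed power of two $r\ge2$ such that $B=\mathbf{NearRankOne}(\tilde E\mathbf y^{\otimes r},n^{-\delta/5})$, folded into a matrix, satisfies

$$\nu(\mathbf z^\top B\mathbf z)\ge2a(\mathbf z)-12\eta .$$

*Proof:* Subroutine 1 normalizes its input, so we may rescale $\mathbf z$ and assume $a(\mathbf z)=0$. Take $s$ and $W$ from Lemma 2, and choose a fixed $r$ with $\ell(|\mathbf Z^\top W\mathbf Z|_r)\ge-3\eta s$. Reordering the entries of $W$ gives a vector $\mathbf w$ with $\|\mathbf w\|\le1$ and

$$\mathbf Z^\top W\mathbf Z=\langle\mathbf w,\mathbf y^1\otimes\cdots\otimes\mathbf y^s\rangle.$$

Put $\kappa=\|\tilde E\mathbf y^{\otimes r}\|_F^{1/r}$, which is positive by the choice of $r$. Let $\mathcal U=\tilde E(\mathbf y/\kappa)^{\otimes r}$ and $\omega=\omega(\mathcal U)$. Then $\ell(\omega)\le0$, and $\ell(\kappa)\le0$ because $\kappa^r=\|M_r\|_F$. By Lemma 1,

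$$|\mathbf Z^\top W\mathbf Z|_r=\kappa^s|\mathbf w|_{\mathcal U^{\boxtimes s}}\le\kappa^s(\sqrt2\,\omega)^{s/2}.$$

Thus $\ell(\kappa)+\ell(\omega)/2\ge-3\eta$. In particular $\ell(\omega)\ge-6\eta>-\delta/5$, so Proposition 1 applies. It gives $|\mathbf z^\top B\mathbf z|_r\ge\kappa\omega^2/4$. The exponent of this bound is

$$\ell(\kappa)+2\ell(\omega)\ge4\big(\ell(\kappa)+\ell(\omega)/2\big)\ge-12\eta.\quad\blacksquare$$

### D. Completion of the Proof

Fix $0<\eta<\delta/30$, and define

$$f_j=\mathcal A(B_1\mathbf z_1,\dots,B_j\mathbf z_j,\mathbf x_{j+1},\dots,\mathbf x_N).$$

Then $f_{j-1}=\langle\mathbf z_j,\mathbf x_j\rangle$ and $f_j=\mathbf z_j^\top B_j\mathbf z_j$. Since $\|\mathcal A\|_2\ge n^{-N/2}$, Step 1) of Subroutine 2 gives $\tilde Ef_0\ge\|\mathcal A\|_2/2$. So $\nu(f_0)\ge\ell(\|\mathcal A\|_2)>-\infty$.

We choose $r_1,\dots,r_{N-2}$ in turn. Suppose that $\nu(f_{j-1})$ is finite. By (6), and by (7) applied to the identity matrix,

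$$2\nu(f_{j-1})\le\nu(\|\mathbf z_j\|^2)\le\tfrac12\ell(n_j)+2a(\mathbf z_j).$$

Thus $a(\mathbf z_j)$ is finite, and Lemma 3 supplies a fixed $r_j$ with

$$\nu(f_j)\ge2a(\mathbf z_j)-12\eta\ge\nu(f_{j-1})+a(\mathbf z_j)-\tfrac14\ell(n_j)-12\eta .$$

Subroutine 2 tries this tuple for all large $n$. Summing over $j$ gives

$$\nu(f_{N-2})\ge\ell(\|\mathcal A\|_2)+\sum_ja(\mathbf z_j)-\tfrac14\ell(n_1\cdots n_{N-2})-12N\eta.\tag{11}$$

It remains to bound $\nu(f_{N-2})$ by the value $\sigma$ of the output. For $I=(i_1,\dots,i_{N-2})$, let

$$S_I=\mathcal A(B_1\mathbf e_{i_1},\dots,B_{N-2}\mathbf e_{i_{N-2}},\cdot,\cdot).$$

Step 4) gives $\|S_I\|_2\le\sigma\prod_j\|B_j\mathbf e_{i_j}\|$. Since $\|B_j\|_F=1$, we get $\sum_I\|S_I\|_2^2\le\sigma^2$.

Put $\mathbf t=\mathbf z_1\otimes\cdots\otimes\mathbf z_{N-2}$ and $S=\sum_It_IS_I$. Then $f_{N-2}=\mathbf x_{N-1}^\top S\mathbf x_N$, and $a(\mathbf t)\le\sum_ja(\mathbf z_j)$ by (5). For a fixed power of two $k\ge4$, repeated use of (6) gives

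$$\nu(f_{N-2})\le\tfrac2k\,\nu\big(\mathbf x_{N-1}^\top(SS^\top)^{k/4}\mathbf x_{N-1}\big)\le\tfrac1k\,\nu\big(\operatorname{tr}(SS^\top)^{k/2}\big).$$

The trace equals $\mathcal F(\mathbf t)$, where $\mathcal F$ is the order-$k$ tensor with entries $\operatorname{tr}(S_{I_1}S_{I_2}^\top\cdots S_{I_k}^\top)$. Each entry is at most $n\prod_l\|S_{I_l}\|_2$ in absolute value, so $\|\mathcal F\|_F\le n\sigma^k$. Applying (7) and letting $k\to\infty$ yields

$$\nu(f_{N-2})\le\ell(\sigma)+\sum_ja(\mathbf z_j).\tag{12}$$

The terms $a(\mathbf z_j)$ cancel between (11) and (12), which leaves

$$\ell(\sigma)\ge\ell(\|\mathcal A\|_2)-\tfrac14\ell(n_1\cdots n_{N-2})-12N\eta .$$

For $12N\eta<\varepsilon$ this contradicts the choice of the counterexamples. Theorem 1 is proved. ∎

## V. Conclusion

For tensors of fixed order $N\ge3$, we showed that a rank-one tensor with ratio $n^{-(N-2)/4-o(1)}$ can be found deterministically in time $\exp(O(n^\delta))$, for any fixed $\delta>0$. The resulting updating algorithm reaches the optimal value of (2) at rate $O(1/k)$, inside a nuclear norm ball enlarged by $n^{(N-2)/4+o(1)}$. The result is theoretical, and we make no claim of practical efficiency. We do not know whether such a rank-one tensor can be found in polynomial time.

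## Appendix: A Proof of Lemma 1

The first step uses the information-theoretic de Finetti argument of [21]. Here $m$ and $r$ are fixed. The numbers $\lambda_L=\omega(\mathcal U^{\boxtimes L})$ are supermultiplicative, so $\lambda=\lim_L\lambda_L^{1/L}=\sup_L\lambda_L^{1/L}$ exists. Fix $b>\sqrt2\,\omega(\mathcal U)$. It suffices to show that $\lambda\le b^{1/2}$.

Let $\mathbf w\in(\mathbb R^m)^{\otimes L}$ be a unit vector. For $E\subset\{1,\dots,L\}$, let $\Psi_E$ be obtained from $\mathbf w^{\otimes r}$ by contracting the $r$ copies of each mode in $E$ with $\mathcal U$. We claim that, for some $c>0$ independent of $L$ and $\mathbf w$, there is a set $E$ with $|E|=\lfloor cL\rfloor$ and $\|\Psi_E\|\le b^{r|E|}$.

Build $E$ greedily, and suppose that $|E|<cL$ and $\Psi_E\neq0$. Regard $\Psi_E/\|\Psi_E\|$ as a quantum state. Each of the $r$ copies is supported on a space of dimension at most $m^{|E|}$. Measure every remaining mode with a fixed informationally complete complex measurement. Let $X_i^j$ be the outcome for mode $i$ of copy $j$, and let $-j$ denote the other copies. Holevo's bound and the chain rule give, for each $j$,

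$$\sum_{i\notin E}I(X_i^j;X_i^{-j}\mid X_{<i})\le I(X^j;X^{-j})\le|E|\ln m .$$

So for some $i\notin E$, these conditional informations sum over $j$ to $O(c)$. By Pinsker's inequality and informational completeness, the state of the $r$ copies of mode $i$ is within $O(\sqrt c)$ of a mixture of product states. Adding $i$ to $E$ therefore multiplies $\|\Psi_E\|^2$ by at most $\|\mathcal U\|_{2,\mathbb C}^2+O(\sqrt c)$. This is at most $b^{2r}$ for small $c$, which proves the claim.

Now take a singular value decomposition $\mathbf w=\sum_i\sigma_i\mathbf p_i\otimes\mathbf q_i$ across $E$ and its complement. Put $K=|E|$. For a partial sum $\mathbf w_0$ of this decomposition, Cauchy–Schwarz gives $|\mathbf w_0|_{\mathcal U^{\boxtimes L}}^{2r}\le T_1T_2$, where

$$T_1=\sum\sigma_{i_1}\cdots\sigma_{i_r}\,\mathcal U^{\boxtimes K}(\mathbf p_{i_1},\dots,\mathbf p_{i_r})^2$$

with indices restricted to the partial sum, and $T_2$ is the analogous sum for the $\mathbf q_i$. We have $T_2=\mathcal U^{\boxtimes2(L-K)}\big(\sum\sigma_i\mathbf q_i\otimes\mathbf q_i\big)\le\lambda^{2r(L-K)}$.

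For the terms with $\sigma_i\le b^K$, we have $T_1\le b^{rK}$ because $\|\mathcal U\|_F=1$. For the remaining terms, $T_1\le b^{-rK}\|\Psi_E\|^2\le b^{rK}$. The triangle inequality gives $\lambda_L\le2\lambda^{L-K}b^{K/2}$. Taking $L$-th roots and letting $L\to\infty$ yields $\lambda\le b^{1/2}$. ∎
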